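# The Exact Worst-Case Drift of the Polar Factor under Low-Rank Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral deflation speeds up polynomial approximation of the polar factor by resetting $k$ estimated singular values of the input to a common level. With exact singular vectors, the polar factor does not change. We ask how far it can move when the estimated subspace is arbitrary. The reset multiplies the input by a positive definite matrix $D$ with $\operatorname{rank}(D-I)\le k$. For any such $D$ with condition number $\kappa$, we prove that the rotation angle and the squared Frobenius displacement of the polar factor are at most

$$
\min\Bigl\{\pi,\ 2\sum_{j=1}^k\arctan\frac{\log\kappa}{(2j-1)\pi}\Bigr\}
\qquad\text{and}\qquad
2k\,\frac{\kappa-1}{\kappa+1}\log\kappa .
$$

Both expressions are best possible for every $k$ and $\kappa$. Neither involves the dimension, a spectral gap, or the smallest singular value of the input. In particular, one deflated direction can never reverse a direction of the polar factor, while two can come arbitrarily close to doing so exactly when $\kappa\ge e^{\sqrt3\pi}$.

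## 1 Introduction

The Muon optimizer (Jordan et al., 2024) approximates the polar factor of a momentum matrix $M$ by a few polynomial steps, which resolve small singular values poorly. Sun, Kang and Yang (2026) improve the input of these steps by *spectral deflation*. From an estimate $U\Sigma V^\top$ of the leading $k$ singular triplets, called the head, and a padding parameter $\gamma\ge1$, they form

$$
R=M-U\Sigma V^\top,\qquad X_0=\frac{R}{\|R\|_F}+\gamma^{-1}UV^\top , \tag{1}
$$

and start the iteration at $X_0$. An exact head gives $\operatorname{polar}(X_0)=\operatorname{polar}(M)$.

**The drift.** With an inexact head, the iteration aims at a different matrix. We call $\operatorname{polar}(X_0)-\operatorname{polar}(M)$ the *drift*. Further polynomial steps cannot remove it. Sun et al. (2026, Appendix D) bound it by

$$
\frac{2\|X_0-X^{\rm def}\|_F}{2\varphi-\|X_0-X^{\rm def}\|_2}, \tag{2}
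$$

where $X^{\rm def}$ is built from the exact head and $\varphi$ is its smallest nonzero singular value. This requires the estimation error to be below $2\varphi$, and the matrices that call for deflation have many tiny singular values. It gives no information about a poor sketch, or about a subspace kept from an earlier step. We therefore drop every assumption on accuracy:

> *How far can the polar factor move if the wrong subspace is deflated?*

**Deflation as a multiplier.** The triplets in (1) come from an SVD of a projection of $M$. As a result, $X_0$ is a positive multiple of $DM$, where $D$ is positive definite and $D-I$ has rank at most $k$. The standard a priori bound for such a perturbation is

$$
\|\operatorname{polar}(DM)-\operatorname{polar}(M)\|_F\le\sqrt{\|I-D\|_F^2+\|I-D^{-1}\|_F^2} \tag{3}
$$

(Li, 1997; Liu et al., 2018, Corollary 3.2). It grows like $\sqrt k\,\kappa$ with the condition number $\kappa$ of $D$. Applying it in small steps along $D^t$ lowers the order to $\sqrt k\log\kappa$. The true order turns out to be $\sqrt{k\log\kappa}$, and the worst case has a closed form in both the Frobenius and the spectral norm.

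**Contributions.** (i) We find the supremum of $\|\operatorname{polar}(DM)-\operatorname{polar}(M)\|$ in both norms, for every rank $k$ and condition number $\kappa$ (Theorem 1). The spectral formula is a nonlinear counterpart of a sharp inequality of Gohberg and Krein (1970), whose constant is its derivative at $\kappa=1$. (ii) We construct real extremal sequences from triangular Toeplitz matrices. (iii) We show that (1) obeys these bounds for every subspace, and that it attains them up to a shift of at most $\frac12\log(1+k/\gamma^2)$ in $\log\kappa$ (Proposition 2).

**Organization.** §2 derives the multiplier and states the results, §3 evaluates the constants, and §4 lists what remains open. Appendix A discusses earlier work. Appendices B and C contain the proofs.

## 2 Deflation Along an Arbitrary Subspace

**Notation.** For a compact SVD $M=U_M\Sigma_MV_M^*$ we set $\operatorname{polar}(M)=U_MV_M^*$, so $M$ may be rectangular or rank deficient. Projectors are orthogonal, logarithms are natural, and $\operatorname{cond}(D)=\|D\|_2\|D^{-1}\|_2$. The subscript $\star$ stands for either $2$ or $F$.

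### 2.1 The Deflation Multiplier

Let $M\in\mathbb R^{n\times m}$, and let $P$ be any projector of rank $k$ with $\operatorname{rank}(PM)=k$ and $PM\ne M$. *Deflation along $P$* is (1) with the compact SVD

$$
PM=U\Sigma V^\top,\qquad \Sigma=\operatorname{diag}(s_1,\dots,s_k),\qquad s_1\ge\dots\ge s_k>0 .
$$

The randomized SVD of Sun et al. (2026, Algorithm 3) returns triplets with $U^\top M=\Sigma V^\top$ for every sketch. Their head therefore has this form, with $P=UU^\top$.

Put $c=\|R\|_F/\gamma$. Since $R=(I-P)M$ and $V^\top=\Sigma^{-1}U^\top M$,

$$
\|R\|_F\,X_0=DM,\qquad D=I+U(c\Sigma^{-1}-I)U^\top,\qquad \operatorname{cond}(D)=\frac{\max(s_1,c)}{\min(s_k,c)} . \tag{4}
$$

We call the last quantity the *reset ratio*. The algorithm has already computed every number in it.

Because $U^\top R=0$, we also have $\|X_0\|_2^2\le1+\gamma^{-2}$. For $\gamma>1$ this places $X_0$ in the region $\|X_0\|_2<\sqrt2$, where the classical Newton–Schulz iterations converge to $\operatorname{polar}(X_0)$ (Björck and Bowie, 1971). The drift is thus their limiting error, whatever $P$ is.

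**Example 1 (A wrong head).** Take $M=\operatorname{diag}(1,\delta,\delta^2)$ and $\gamma=1$, and deflate along $u=(1,2,0)^\top/\sqrt5$. This vector is about $63^\circ$ away from the true head. As $\delta\to0$, the denominator of (2) becomes negative. Meanwhile $s_1\to1/\sqrt5$, $c\to2/\sqrt5$ and $D\to I+uu^\top$. The polar factor of $X_0$ tends to a plane rotation by only $\arctan(1/3)\approx18.4^\circ$. By the theorem below, no input in any dimension exceeds $24.9^\circ$ at this rank and reset ratio.

### 2.2 Error Analysis

Define

$$
\Theta_k(a)=2\sum_{j=1}^k\arctan\frac{a}{(2j-1)\pi},
$$

$$
E_2(k,\kappa)=2\sin\frac{\min\{\pi,\Theta_k(\log\kappa)\}}2,\qquad
E_F(k,\kappa)=\Bigl(2k\,\frac{\kappa-1}{\kappa+1}\log\kappa\Bigr)^{1/2}. \tag{5}
$$

**Theorem 1 (Exact worst-case drift).** *Let $k\ge1$ and $\kappa>1$. For every $M\in\mathbb C^{n\times m}$ and every positive definite $D$ with $\operatorname{rank}(D-I)\le k$ and $\operatorname{cond}(D)\le\kappa$,*

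$$
\|\operatorname{polar}(DM)-\operatorname{polar}(M)\|_\star\le E_\star(k,\kappa),\qquad \star\in\{2,F\}.
$$

*In each norm, $E_\star(k,\kappa)$ is the supremum of the left side over all dimensions and all such $M$ and $D$. This remains true if $D$ is real and $M$ is positive diagonal.*

Appendix B gives the proof. It also shows that the two polar factors differ by a unitary matrix whose rotation angles are at most $\Theta_k(\log\kappa)$. The Frobenius formula says that, for an input of rank $q$, the relative drift is at most $\sqrt{2(k/q)\log\kappa}$. It is small whenever $k\log\kappa\ll q$, even if the head is chosen adversarially.

**Reversal.** Individual directions are less stable. A spectral drift near $2$ means that the two polar factors send some unit vector to nearly opposite unit vectors. Since $\Theta_1<\pi$, this cannot happen for $k=1$ at any fixed $\kappa$. For $k=2$ we have $\Theta_2(\sqrt3\pi)=2(\pi/3+\pi/6)=\pi$, so the threshold is exactly $\kappa=e^{\sqrt3\pi}\approx231$. For large $k$ the threshold satisfies $\log\kappa\sim\pi^2/\log k$, because $\Theta_k(a)=\frac a\pi\log k+O(a)$ for bounded $a$.

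**The deflated initialization.** In (4) the multiplier is tied to $M$, so deflation might avoid the worst case. The next result shows that it gains little from this.

**Proposition 2 (Deflation along an arbitrary subspace).** *Fix $k\ge1$, $\kappa>1$ and $\gamma\ge1$. Let $S_\star$ be the supremum of $\|\operatorname{polar}(X_0)-\operatorname{polar}(M)\|_\star$ over all real $M$ and all deflations along rank-$k$ projectors with reset ratio at most $\kappa$. Then*

$$
E_\star(k,\kappa_\gamma)\le S_\star\le E_\star(k,\kappa),\qquad
\kappa_\gamma=\Bigl(\frac{k+\gamma^2\kappa^2}{k+\gamma^2}\Bigr)^{1/2}.
$$

The proof is in Appendix C. We have $0\le\log\kappa-\log\kappa_\gamma\le\frac12\log(1+k/\gamma^2)$. Hence the two sides meet as $\gamma\to\infty$, and for fixed $k$ and $\gamma$ we get $S_F^2=2k\log\kappa+O(1)$. Near-reversal occurs within (1) itself: $S_2=2$ for $k=2$, $\kappa=400$ and every $\gamma\ge1$.

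## 3 Numerical Values

Table 1 evaluates (5) and compares it with (3) for $D=I+(\kappa-1)P$. The column $\log\kappa$ is the best value that adding up worst-case infinitesimal bounds along $D^t$ could give.

| $\kappa$ | Bound (3) | $\log\kappa$ | $E_F$ | Angle, $k=1$ | Angle, $k=2$ | Angle, $k=4$ |
|---|---|---|---|---|---|---|
| 2 | 1.12 | 0.69 | **0.68** | 24.9° | 33.3° | 42.0° |
| 10 | 9.04 | 2.30 | **1.94** | 72.5° | 99.9° | 128.6° |
| 100 | 99.0 | 4.61 | **3.00** | 111.4° | 163.5° | 180° |
| 1000 | 999 | 6.91 | **3.71** | 131.1° | 180° | 180° |

*Table 1: Frobenius bounds in units of $\sqrt k$ (columns 2–4), and the worst-case angle $\min\{\pi,\Theta_k(\log\kappa)\}$.*

Sun et al. (2026) deflate about nine directions on average from matrices whose smaller dimension is $1280$. Their rank cutoff enforces $s_k>s_1/10$, so the reset ratio is below $10$ whenever $s_k\le c\le s_1$. In that case, for $k=9$ and a full-rank input, the relative Frobenius drift is below $0.163$ for every subspace.

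## 4 Conclusion

The rank and the condition number of a positive definite multiplier determine its worst-case effect on the polar factor in closed form. This gives spectral deflation a computable guarantee with no accuracy hypothesis. The results assume exact arithmetic and describe the worst subspace, so a good sketch may drift far less. We have not determined the maximum in a fixed dimension, or the exact value of $S_\star$ at finite $\gamma$. The deflated PSD projection of Sun et al. is not of the form (4) and is not covered.

## A Related Work

**Deflation and inexact orthogonalization.** The initialization (1) is due to Sun et al. (2026), whose main theorem treats an exact head. Multipliers of the shape (4) are familiar as deflation preconditioners for linear systems (Erhel et al., 1996). Choudhury et al. (2026) analyze the convergence of Muon with inexact polar maps. Our subject is the largest displacement of the polar factor itself.

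**Perturbation of the polar factor.** Additive bounds depend on the singular values of the input (Li, 1995; Xu and Zhang, 2025), and (2) is of this type. Beckermann et al. (2020) approximate low-rank updates of the related matrix sign function by rational Krylov methods. Li (1997) removed the dependence on singular values for multiplicative perturbations. Liu et al. (2018) give refinements that contain the two polar factors themselves, with (3) as an a priori consequence. For a single column $M$, the largest rotation is the classical operator angle $\arccos\bigl(2\sqrt\kappa/(1+\kappa)\bigr)$ (Gustafson, 1968), which is always acute. To our knowledge, neither supremum in Theorem 1 was previously known for matrices.

**Triangular operators.** Horn and Steinberg (1959) relate the eigenvalues of a matrix to those of its unitary factor, leaving the singular values free. The closest result to our spectral bound is linear. If a Volterra operator has a positive semidefinite Hermitian part with eigenvalues $h_1\ge h_2\ge\cdots$, then its skew-Hermitian part has norm at most $\frac2\pi\sum_jh_j/(2j-1)$ (Gohberg and Krein, 1970, Chapter III; see Kahan, 1973, for a related matrix inequality). For $h_1=\dots=h_k=a$ this is $a\,\Theta_k'(0)$, which strictly exceeds $\Theta_k(a)$.

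We borrow from that theory, which goes back to Livšic, the triangular test matrix with rank-one Hermitian part and its determinant identity. The passage to the exact nonlinear constant rests on Lemmas 4 and 6. The injectivity argument in Lemma 5 is the Noshiro–Warschawski criterion.

## B Proof of Theorem 1

For a unitary $W$, let $\angle(W)\in[0,\pi]$ be the largest absolute argument of an eigenvalue. By the spectral theorem,

$$
\|W-I\|_2=2\sin\tfrac{\angle(W)}2,\qquad
\sigma_{\min}(I+W)=2\cos\tfrac{\angle(W)}2,\qquad
\|W-I\|_F^2=2\operatorname{Re}\operatorname{tr}(I-W). \tag{6}
$$

Also $\angle(W)=\max_{\|x\|=1}\arccos\operatorname{Re}x^*Wx$. The triangle inequality on the unit sphere then gives $\angle(W_1W_2)\le\angle(W_1)+\angle(W_2)$.

**Theorem 1 (restated with the rotation).** *Under the hypotheses of Theorem 1, $\operatorname{polar}(DM)=W\operatorname{polar}(M)$ for a unitary $W$ with $\angle(W)\le\Theta_k(\log\kappa)$ and $\|W-I\|_F\le E_F(k,\kappa)$. The resulting bounds $E_\star(k,\kappa)$ are approached with $D$ real and $M$ positive diagonal.*

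The argument has four stages. Lemma 3 eliminates $M$. Lemma 4 reduces to multipliers with two eigenvalues. Lemmas 5–7 bound the rotation for those multipliers, and Lemma 8 constructs the extremal sequence.

For an invertible $G$, let $\mathcal W(G)$ be the set of unitary $W$ for which all eigenvalues of $W^*G$ are real and positive. If $D$ is positive definite, then

$$
W^*D^{-1}=(W^*D)^{-*},\qquad\text{so}\qquad \mathcal W(D^{-1})=\mathcal W(D). \tag{7}
$$

**Lemma 3 (Eliminating the input).**

*(a) For every invertible $G$ and every $M$, there is $W\in\mathcal W(G)$ with $\operatorname{polar}(GM)=W\operatorname{polar}(M)$.*

*(b) In fixed dimensions, as $G\to I$, both $\operatorname{polar}(GM)-\operatorname{polar}(M)$ and $\operatorname{polar}(MG)-\operatorname{polar}(M)$ tend to zero uniformly in $M$.*

*(c) Let $W$ be unitary and let $M_\delta$ be positive diagonal matrices. If $M_\delta^{-1}(W^*D)M_\delta$ tends to a positive diagonal matrix $\Delta$, then $\operatorname{polar}(DM_\delta)\to W$.*

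*Proof.* (a) Put $H=U_M\Sigma_MU_M^*$, and take polar decompositions $G(H+\epsilon I)=W_\epsilon K_\epsilon$ for $\epsilon>0$. The matrix $W_\epsilon^*G=K_\epsilon(H+\epsilon I)^{-1}$ is a product of two positive definite matrices, so its eigenvalues are positive.

Let $W$ be a limit point of $W_\epsilon$ as $\epsilon\to0$. Then $W^*G$ is invertible with nonnegative eigenvalues, so $W\in\mathcal W(G)$. The matrix $W^*GH$ is a limit of the $K_\epsilon$, so it is positive semidefinite, and it has the same kernel as $H$. It therefore equals $U_MYU_M^*$ with $Y$ positive definite. Thus $GM=GHU_MV_M^*=WU_MYV_M^*$, whose polar factor is $WU_MV_M^*$.

(b) As $G\to I$, any limit point of elements of $\mathcal W(G)$ is a unitary with nonnegative eigenvalues, hence $I$. Apply (a), and take adjoints for multiplication on the right.

(c) We have $DM_\delta=(WM_\delta\Delta)G_\delta$ with $G_\delta\to I$, and $\operatorname{polar}(WM_\delta\Delta)=W$. Apply (b). ∎

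**Lemma 4 (Bordering).** *Let $D=I+U(\Lambda-I)U^*$, where $U\in\mathbb C^{n\times k}$ has orthonormal columns, $\Lambda=\operatorname{diag}(d_i)$ and $1<d_i\le\kappa$. Let $W\in\mathcal W(D)$. There are a unitary $\widetilde W$ of order $n+k$ and a matrix $\widetilde U$ with $k$ orthonormal columns such that $\widetilde D=I+(\kappa-1)\widetilde U\widetilde U^*$ satisfies*

$$
\widetilde W^*\widetilde D=\begin{pmatrix}W^*D&0\\ *&\kappa\Lambda^{-1}\end{pmatrix},\qquad
\angle(\widetilde W)\ge\angle(W),\qquad
\|\widetilde W-I\|_F\ge\|W-I\|_F. \tag{8}
$$

*In particular $\widetilde W\in\mathcal W(\widetilde D)$. The last $k$ rows of $\widetilde U$ form $\operatorname{diag}(\epsilon_i)$, where $\epsilon_i\ge0$ and $1+(\kappa^2-1)\epsilon_i^2=\kappa^2/d_i^2$. Real data give real matrices.*

*Proof.* Define

$$
T_i=\begin{pmatrix}d_i&0\\ \beta_i&\kappa/d_i\end{pmatrix},\qquad \beta_i=\sqrt{(d_i^2-1)(\kappa^2/d_i^2-1)} .
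$$

Then $\det T_i=\kappa$ and $\|T_i\|_F^2=1+\kappa^2$, so the singular values of $T_i$ are $\kappa$ and $1$. Its polar decomposition is $T_i=Z_i^\top(I+(\kappa-1)q_iq_i^\top)$, with a unit vector $q_i$ and a plane rotation $Z_i$. Since $\operatorname{tr}T_i>0$, we have $Z_i\ne-I$. Choose the sign of $q_i$ so that its second entry $\epsilon_i$ is nonnegative. The norm of the second column of $T_i$ gives the stated formula for $\epsilon_i$.

Place $q_i$ and $Z_i$ in the plane spanned by $(u_i,0)$ and $(0,e_i)$ in $\mathbb C^n\oplus\mathbb C^k$, where $u_i$ is the $i$th column of $U$. The $q_i$ become the columns of $\widetilde U$, and the rotations combine into

$$
Z=\begin{pmatrix}I-U(I-C)U^*&-US\\ SU^*&C\end{pmatrix}.
$$

Here $C$ and $S$ are real diagonal, $C^2+S^2=I$, and $I+C$ is invertible. By construction $Z^*\widetilde D$ is block lower triangular with diagonal blocks $D$ and $\kappa\Lambda^{-1}$. So $\widetilde W=Z(W\oplus I_k)$ satisfies the identity in (8).

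Given $x\in\mathbb C^n$, put $y=-(I+C)^{-1}SU^*Wx$. Using $S^2(I+C)^{-1}=I-C$, we find

$$
(I+\widetilde W)\binom xy=\binom{(I+W)x}{0}.
$$

Hence $\sigma_{\min}(I+\widetilde W)\le\sigma_{\min}(I+W)$. Moreover,

$$
\operatorname{Re}\operatorname{tr}(I-\widetilde W)-\operatorname{Re}\operatorname{tr}(I-W)=\sum_i(1-C_{ii})(1+\operatorname{Re}u_i^*Wu_i)\ge0 .
$$

Both inequalities in (8) now follow from (6). ∎

We next consider $D=e^{aP}=I+(\kappa-1)P$, where $P$ is a projector of rank $k$ and $\kappa=e^a$. Put

$$
\rho_j(a)=\frac{2(2j-1)\pi}{a^2+(2j-1)^2\pi^2},\qquad\text{so that}\qquad\Theta_k'(a)=\sum_{j=1}^k\rho_j(a).
$$

For a unit vector $v$, let $N_v$ be the unique upper triangular matrix with real diagonal and $N_v+N_v^*=2vv^*$.

**Lemma 5 (Spectrum of the test matrix).** *Let $A=N_v-\frac2{\kappa+1}vv^*$. The eigenvalues of $A$ in the open upper half-plane are simple. They can be labeled $\mu_j$ by distinct positive integers $j$ so that $\operatorname{Im}\mu_j\le\rho_j(a)$.*

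*Proof.* The diagonal entries $p_l=|v_l|^2$ of $N_v$ sum to one. The determinant $\det(\mu I-N_v+tvv^*)$ is affine in $t$. It equals $\prod_l(\mu-p_l)$ at $t=0$, and $\det(\mu I+N_v^*)=\prod_l(\mu+p_l)$ at $t=2$. For $\operatorname{Im}\mu>0$ it follows that

$$
\det(\mu I-A)=\frac{\kappa+e^{w(\mu)}}{\kappa+1}\prod_l(\mu-p_l),\qquad
w(\mu)=\sum_l\int_{-p_l}^{p_l}\frac{ds}{\mu-s}.
$$

Since $\operatorname{Im}w<0$ there, each eigenvalue in the upper half-plane satisfies $w(\mu)=a-i(2j-1)\pi$ for some $j\ge1$. This defines its label.

The function

$$
\mu w'(\mu)=-\sum_lp_l\Bigl(\frac1{\mu-p_l}+\frac1{\mu+p_l}\Bigr)
$$

has positive imaginary part, so these eigenvalues are simple. It is also the derivative of $\zeta\mapsto w(e^\zeta)$ on the convex strip $0<\operatorname{Im}\zeta<\pi$. Every difference quotient of that map is an average of its derivative along a segment, and so is nonzero. Thus $w$ is injective and the labels are distinct.

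Finally, the intervals of integration have total length $2$. By Cauchy–Schwarz,

$$
|w(\mu)|^2\le2\sum_l\int_{-p_l}^{p_l}\frac{ds}{|\mu-s|^2}=\frac{2|\operatorname{Im}w(\mu)|}{\operatorname{Im}\mu}.
$$

Substituting $w(\mu_j)=a-i(2j-1)\pi$ proves the bound. ∎

Fix $n$ and $k$. Let $e^{aP}=W(a,P)B(a,P)$ be the QR factorization in which $B$ is upper triangular with positive diagonal. Both factors are smooth in $(a,P)$. Define

$$
\Phi(a)=\max_{\operatorname{rank}P=k}\angle\bigl(W(a,P)\bigr),
$$

where $P$ ranges over complex projectors. By compactness $\Phi$ is continuous, and $\Phi(0)=0$.

**Lemma 6 (Growth at a maximizer).** *Suppose $0<a\le\sqrt3\pi$ and $0<\Phi(a)<\pi$. Then there is a differentiable function $f$, defined near $a$, with $f\le\Phi$, $f(a)=\Phi(a)$ and $f'(a)\le\Theta_k'(a)$.*

*Proof.* Let $P$ attain $\theta=\Phi(a)$, and write $D=e^{aP}=WB$. After replacing $P$ by its complex conjugate if necessary, there is a unit vector $v$ with $Wv=e^{i\theta}v$. Put $N=N_v$ and

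$$
h(a',P')=\arccos\operatorname{Re}v^*W(a',P')v .
$$

Then $h(a',P')\le\Phi(a')$, with equality at $(a,P)$. Since $0<\theta<\pi$, the function $h$ is smooth near that point. We take $f=h(\cdot,P)$.

*Step 1: the derivative.* Along any smooth curve through $(a,P)$, the matrix $\Omega=W^*\dot W$ is skew-Hermitian. From $v^*\dot Wv=e^{i\theta}v^*\Omega v$ we get $\dot h=\operatorname{Im}v^*\Omega v$. Differentiating $D=WB$ gives $W^*\dot DB^{-1}=\Omega+\dot BB^{-1}$.

The trace of $N\dot BB^{-1}$ is real, because $N$ and $\dot BB^{-1}$ are upper triangular with real diagonals. The trace of $(N-vv^*)\Omega$ is real, because both factors are skew-Hermitian. Therefore

$$
\dot h=\operatorname{Im}\operatorname{tr}\bigl(NW^*\dot DB^{-1}\bigr). \tag{9}
$$

*Step 2: stationarity in $P$.* For skew-Hermitian $\xi$, move $P$ along $e^{t\xi}Pe^{-t\xi}$, so that $\dot D=\xi D-D\xi$. Since $P$ maximizes $h(a,\cdot)$, (9) gives

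$$
\operatorname{Im}\operatorname{tr}\bigl((WNW^*-B^{-1}NB)\xi\bigr)=0 .
$$

As $\xi$ is arbitrary, $B^{-1}NB$ has the same Hermitian part as $WNW^*$, namely $Wvv^*W^*=vv^*$. It is also upper triangular with real diagonal. Uniqueness of $N_v$ forces $B^{-1}NB=N$. Consequently $DND^{-1}=WNW^*$ has Hermitian part $vv^*$ as well.

Write matrices and vectors in blocks with respect to $\operatorname{ran}P\oplus\ker P$. The Hermitian parts of $N$ and $DND^{-1}$ give

$$
N_{12}+N_{21}^*=2v_1v_2^*,\qquad \kappa N_{12}+\kappa^{-1}N_{21}^*=2v_1v_2^* .
$$

Solving, $N_{12}=\frac2{\kappa+1}v_1v_2^*$. The matrix $A$ of Lemma 5 thus has $A_{12}=0$. The eigenvalues of $A_{11}$ are therefore $k$ of the eigenvalues of $A$, counted with multiplicity.

*Step 3: the derivative in $a$.* Take $\dot D=DP$ in (9). Since $B$ commutes with $N$,

$$
f'(a)=\operatorname{Im}\operatorname{tr}(NBPB^{-1})=\operatorname{Im}\operatorname{tr}(NP)=\operatorname{Im}\operatorname{tr}A_{11}.
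$$

By Lemma 5, this is bounded by a sum of at most $k$ terms $\rho_j(a)$ with distinct indices. We have $\rho_j(a)\ge\rho_{j+1}(a)$ exactly when $a^2\le(2j-1)(2j+1)\pi^2$. This holds for all $j$ because $a\le\sqrt3\pi$. Hence $f'(a)\le\sum_{j\le k}\rho_j(a)$. ∎

**Lemma 7 (Multipliers with two eigenvalues).** *Let $P$ be a projector of rank $k$, let $\kappa=e^a>1$, and let $W\in\mathcal W(e^{aP})$. Then $\|W-I\|_F\le E_F(k,\kappa)$ and $\angle(W)\le\Theta_k(a)$.*

*Proof.* Put $D=e^{aP}$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $W^*D$. They satisfy $\lambda_l\ge\sigma_{\min}(D)\ge1$ and $\sum_l\log\lambda_l=ka$. By (7), the eigenvalues of $W^*D^{-1}$ are $1/\lambda_l$.

*Frobenius norm.* We have $D+\kappa D^{-1}=(1+\kappa)I$. Together with $e^x\ge1+x$, this gives

$$
\operatorname{tr}W^*=\sum_l\frac{\lambda_l+\kappa/\lambda_l}{1+\kappa}\ \ge\ n-\frac{\kappa-1}{\kappa+1}\,ka . \tag{10}
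$$

Now apply (6).

*Angle for $k=1$.* For $\lambda>0$ and $e^{i\theta}\ne1$, dividing the numerator and denominator on the left by $e^{i\theta/2}$ shows that

$$
\frac{\lambda-e^{i\theta}}{1-\lambda e^{i\theta}}=\exp\Bigl(2i\arctan\Bigl(\frac{\lambda-1}{\lambda+1}\cot\frac\theta2\Bigr)\Bigr). \tag{11}
$$

Let $z=e^{i\theta}$, with $0<|\theta|\le\pi$, be an eigenvalue of $W^*$. The function $q(t)=\det(W^*(I+tP)-zI)$ is affine and vanishes at $0$. Thus $q(\kappa-1)=-\kappa\,q(\kappa^{-1}-1)$. Since $\prod_l\lambda_l=\kappa$, this reads

$$
\prod_l\frac{\lambda_l-z}{1-\lambda_lz}=-1 .
$$

The phases in (11) therefore sum to an odd multiple of $\pi$. Using $|\arctan x|\le|x|$ and $0\le\frac{\lambda_l-1}{\lambda_l+1}\le\frac12\log\lambda_l$, we obtain $\pi\le a\,|\cot(\theta/2)|$. That is, $|\theta|\le\Theta_1(a)$.

*Angle for $k\ge2$.* By Schur's theorem, $Y^*W^*DY$ is upper triangular for some unitary $Y$, and its diagonal is positive. Then $Y^*WY=W(a,Y^*PY)$, so $\angle(W)\le\Phi(a)$.

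Suppose that $\Phi(a)>\Theta_k(a)$. Then $\Theta_k(a)<\pi$. Since $\Theta_k(\sqrt3\pi)\ge\Theta_2(\sqrt3\pi)=\pi$, we have $a<\sqrt3\pi$. Choose $\eta>0$ so that $\Psi(t)=\Theta_k(t)+\eta(1+t)$ satisfies $\Psi(a)<\Phi(a)$.

As $\Phi(0)<\Psi(0)$, there is a first $a_0\in(0,a)$ with $\Phi(a_0)=\Psi(a_0)$. This common value lies in $(0,\pi)$, so Lemma 6 provides a function $f$ at $a_0$. It lies below $\Psi$ to the left of $a_0$ and meets $\Psi$ at $a_0$. Hence $f'(a_0)\ge\Theta_k'(a_0)+\eta$, contradicting Lemma 6. ∎

For the extremal sequence we use standard facts about model spaces (Garcia et al., 2016). Let $b$ be a finite Blaschke product with distinct zeros $z_j$. Multiplication by $b$ is an isometry of the Hardy space $H^2$, and $\mathcal K=H^2\ominus bH^2$ is spanned by the functions $1/(1-\bar z_jz)$. For $|\zeta|=1$, the function

$$
g_\zeta(z)=\frac{1-\overline{b(\zeta)}\,b(z)}{1-\bar\zeta z}
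$$

lies in $\mathcal K$, and $\langle f,g_\zeta\rangle=f(\zeta)$ for all $f\in\mathcal K$.

**Lemma 8 (Extremal matrices).** *Let $n>k$ and $\kappa=e^a>1$. There are a real projector $P$ of rank $k$ and a real orthogonal $W_n$, both of order $n$, such that $W_n^\top e^{aP}$ is lower triangular with constant diagonal $\kappa^{k/n}$, and $W_n$ has the eigenvalue $e^{i\theta_n}$ with*

$$
\theta_n=2\sum_{j=1}^k\arctan\Bigl(\tanh\frac a{2n}\,\cot\frac{(2j-1)\pi}{2n}\Bigr).
$$

*As $n\to\infty$, $\theta_n\to\Theta_k(a)$ and $\|W_n-I\|_F\to E_F(k,\kappa)$.*

*Proof.* Put $r=\kappa^{-1/n}$ and $\omega_j=e^{i(2j-1-k)\pi/n}$ for $1\le j\le k$. The $\omega_j$ are distinct, form a set closed under conjugation, and satisfy $\omega_j^n=(-1)^{k+1}$. So the Blaschke product

$$
b(z)=\prod_{j=1}^k\frac{r-\bar\omega_jz}{1-r\bar\omega_jz}
$$

has real Taylor coefficients.

Identify $\mathbb C^n$ with the polynomials of degree below $n$. Let $\Pi$ be the projector of $H^2$ onto them, and let $P_{\mathcal K}$ be the projector onto $\mathcal K$. The map $Tf=\Pi(bf)$ on $\mathbb C^n$ is a real lower triangular Toeplitz matrix with diagonal $r^k$. Since $\Pi(bf)=\Pi(b\,\Pi f)$ for all $f\in H^2$, we have $TT^*=I-\Pi P_{\mathcal K}\Pi$ on $\mathbb C^n$.

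Summing a geometric series for each spanning function of $\mathcal K$ gives

$$
\Pi f=\bigl(1+(-1)^k\kappa^{-1}z^n\bigr)f\qquad(f\in\mathcal K). \tag{12}
$$

Hence $\|f-\Pi f\|=\kappa^{-1}\|f\|$, and $\|\Pi f\|^2=(1-\kappa^{-2})\|f\|^2$ on $\mathcal K$. It follows that $\Pi P_{\mathcal K}\Pi=(1-\kappa^{-2})P$, where $P$ is the rank-$k$ projector onto $\Pi\mathcal K$. With $D=e^{aP}$, this says $TT^*=D^{-2}$. So $P$ is real, $W_n=DT$ is real orthogonal, and $W_n^\top D=T^{-1}$ has the stated form.

Let $\zeta=e^{-ik\pi/n}$ and $v=\sum_{l<n}\bar\zeta^{\,l}z^l$. For $f\in\mathcal K$, (12) gives $\langle f,v\rangle=(\Pi f)(\zeta)=(1+\kappa^{-1})f(\zeta)$. Thus $P_{\mathcal K}v=(1+\kappa^{-1})g_\zeta$, and

$$
(1-\kappa^{-1})Pv=\Pi g_\zeta=v-\overline{b(\zeta)}\,Tv .
$$

Equivalently, $D^{-1}v=\overline{b(\zeta)}\,Tv$, that is, $W_nv=b(\zeta)v$. Since $\bar\omega_j\zeta=e^{-i(2j-1)\pi/n}$, formula (11) gives $b(\zeta)=e^{i\theta_n}$.

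The limit of $\theta_n$ follows term by term. The identity in (10) gives

$$
\|W_n-I\|_F^2=2n\Bigl(1-\frac{e^{ka/n}+\kappa e^{-ka/n}}{1+\kappa}\Bigr)\longrightarrow2ka\,\frac{\kappa-1}{\kappa+1}. \qquad∎
$$

**Proof of Theorem 1.** We may assume that $1$ is an eigenvalue of $D$. Otherwise $k\ge n$, and dividing $D$ by one of its eigenvalues preserves both the hypotheses and $\operatorname{polar}(DM)$.

Split the spectrum at $1$ to write $D=D_+D_-^{-1}$ with $D_\pm\succeq I$. Put $k_\pm=\operatorname{rank}(D_\pm-I)$, $a_\pm=\log\|D_\pm\|_2$ and $a=\log\kappa$. Then $k_++k_-\le k$ and $a_++a_-\le a$. By Lemma 3(a) and (7),

$$
\operatorname{polar}(DM)=W\operatorname{polar}(M),\qquad W=W_+W_-,\qquad W_\pm\in\mathcal W(D_\pm).
$$

If $D_\pm=I$, then $W_\pm=I$. Otherwise Lemmas 4 and 7 give

$$
\angle(W_\pm)\le\Theta_{k_\pm}(a_\pm),\qquad \|W_\pm-I\|_F^2\le2k_\pm a_\pm\tanh(a_\pm/2).
$$

By the triangle and Cauchy–Schwarz inequalities,

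$$
\|W-I\|_F\le\sqrt{2\tanh(a/2)}\,\bigl(\sqrt{k_+a_+}+\sqrt{k_-a_-}\bigr)\le E_F(k,\kappa).
$$

Since $\Theta_k(a)$ increases in both $k$ and $a$, the angle bound follows once we show that, for $a_\pm>0$,

$$
\Theta_{k_+}(a_+)+\Theta_{k_-}(a_-)\le\Theta_{k_++k_-}(a_++a_-). \tag{13}
$$

List the numbers $(2j-1)/a_+$ for $j\le k_+$ and $(2j-1)/a_-$ for $j\le k_-$ together as $x_1\le x_2\le\cdots$. Put $y_j=(2j-1)/(a_++a_-)$. If $p$ of the first $l$ numbers $x_j$ come from the first family, then

$$
\sum_{j\le l}x_j=\frac{p^2}{a_+}+\frac{(l-p)^2}{a_-}\ge\frac{l^2}{a_++a_-}=\sum_{j\le l}y_j .
$$

The function $\psi(x)=2\arctan(1/(\pi x))$ is convex and decreasing for $x>0$. Therefore

$$
\sum_j\bigl(\psi(y_j)-\psi(x_j)\bigr)\ge\sum_j|\psi'(x_j)|\,(x_j-y_j)\ge0 .
$$

The last step is summation by parts, since the weights $|\psi'(x_j)|$ are nonincreasing. This is (13). The upper bounds follow from $\|(W-I)\operatorname{polar}(M)\|_\star\le\|W-I\|_\star$ and (6).

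For sharpness, take $D=e^{aP}$ and $W_n$ from Lemma 8, and let

$$
M_\delta=\operatorname{diag}(\delta^n,\delta^{n-1},\dots,\delta). \tag{14}
$$

Conjugation by $M_\delta$ multiplies the $(p,l)$ entry of the lower triangular matrix $W_n^\top D$ by $\delta^{p-l}$. Lemma 3(c) therefore gives $\operatorname{polar}(DM_\delta)\to W_n$ as $\delta\to0$, while $\operatorname{polar}(M_\delta)=I$. Letting $n\to\infty$ yields $E_F(k,\kappa)$. It also yields $E_2(k,\kappa)$ if $\Theta_k(a)\le\pi$, because $\|W_n-I\|_2\ge|e^{i\theta_n}-1|$. If $\Theta_k(a)>\pi$, use the construction at the value $a'<a$ with $\Theta_k(a')=\pi$, which gives spectral drift tending to $2$. ∎

## C Proof of Proposition 2

The upper bound is Theorem 1 applied to (4). For the lower bound, we border the extremal matrices so that deflation itself produces the required multiplier.

*Step 1: the subspace.* Fix $d\in(1,\kappa_\gamma)$, and define $\kappa'$ by

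$$
d^2=\frac{k+\gamma^2\kappa'^2}{k+\gamma^2}.
$$

Then $d<\kappa'<\kappa$. Take the projector and the matrix $W_n$ of Lemma 8 with $d$ in place of $\kappa$. Apply Lemma 4 to them, with $\Lambda=dI$ and with $\kappa'$ in place of $\kappa$. This gives real matrices $\widetilde W$, $\widetilde U$ and $\widetilde D=I+(\kappa'-1)\widetilde U\widetilde U^\top$. The last $k$ rows of $\widetilde U$ are $\epsilon I_k$, where

$$
\epsilon^2=\frac{\kappa'^2/d^2-1}{\kappa'^2-1}=\frac{k}{k+\gamma^2\kappa'^2}.
$$

*Step 2: the multiplier.* Deflate $\widetilde M_\delta=M_\delta\oplus I_k$, with $M_\delta$ from (14), along $\widetilde U\widetilde U^\top$. As $\delta\to0$, we have $\widetilde U^\top\widetilde M_\delta\to(0\ \ \epsilon I_k)$. Hence

$$
s_i\to\epsilon,\qquad \|R\|_F^2\to k(1-\epsilon^2),\qquad \frac c{s_i}\to\frac{\sqrt{k(1-\epsilon^2)}}{\gamma\epsilon}=\kappa' .
$$

The multiplier in (4) therefore tends to $\widetilde D$, and the reset ratio is below $\kappa$ for small $\delta$.

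*Step 3: the drift.* By (8) and Lemma 8, $\widetilde M_\delta^{-1}(\widetilde W^\top\widetilde D)\widetilde M_\delta$ tends to a positive diagonal matrix. Lemma 3(c) gives $\operatorname{polar}(\widetilde D\widetilde M_\delta)\to\widetilde W$. By Step 2 and Lemma 3(b), $\operatorname{polar}(X_0)\to\widetilde W$ as well. Since $\operatorname{polar}(\widetilde M_\delta)=I$,

$$
S_\star\ge\|\widetilde W-I\|_\star\ge\|W_n-I\|_\star .
$$

Letting $n\to\infty$ gives $S_F\ge E_F(k,d)$ and $S_2\ge2\bigl|\sin\frac12\Theta_k(\log d)\bigr|$. The suprema of these two bounds over $d\in(1,\kappa_\gamma)$ are $E_F(k,\kappa_\gamma)$ and $E_2(k,\kappa_\gamma)$. ∎
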